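\documentclass[11pt, fleqn]{article}

\title{On $k$-Median with Discounts: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\etalcite}[1]{\textit{et~al.}~\cite{#1}}
\newcommand{\kmd}{{\small$k$\textsc{MedDis}}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}

\maketitle

\begin{abstract}
In $k$-median with discounts, at most $k$ facilities are opened, and each client is charged the amount by which its distance to them exceeds its own discount. Deng [IPL'22] uses iterative LP rounding to obtain a family of bi-criteria approximations, whose best factors range from $(6.851,5.479)$ to $(7.173,5.281)$. We give a short, self-contained proof of a bi-criteria $(5,5)$-approximation, which implies the whole family. The algorithm runs the Jain--Vazirani dual ascent at two nearby prices and merges the two outputs by one exchange step. No linear program is solved or rounded.
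\end{abstract}

\section{Introduction}

This paper revisits $k$-median with discounts (\kmd). An instance consists of clients $\calC$, facilities $\calF$, a metric $c$ on $\calC\cup\calF$, a discount $r_j\geq0$ for every client $j$, and an integer $k\geq1$. Write $c_{jS}=\min_{i\in S}c_{ij}$ and $x^+=\max\{x,0\}$. The cost of $S\subseteq\calF$ is $\sum_{j\in\calC}(c_{jS}-r_j)^+$, and $\opt$ is the least cost of a set of at most $k$ facilities. A \emph{bi-criteria $(\alpha,\beta)$-approximation} must return a set $S$ with
\[
|S|\leq k\qquad\text{and}\qquad\sum_{j\in\calC}(c_{jS}-\alpha r_j)^+\leq\beta\cdot\opt.
\]

The factors $(9,6)$ are due to Guha and Munagala~\cite{guha2009} for uniform discounts, and to Ganesh~\etalcite{ganesh2021} in general. For uniform discounts, $(5,5+\epsilon)$ is implicit in the ordered $k$-median algorithm of Chakrabarty and Swamy~\cite{chakrabarty2019}. Ganesh \textit{et~al.} note that they know of no corresponding improvement for unequal discounts. Deng provides one in his main theorem~\cite[Theorem~7]{deng2022}: for every $\tau>1$, \kmd has a polynomial time bi-criteria $(\alpha_\tau,\beta_\tau)$-approximation, where
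\begin{equation}
\alpha_\tau=\frac{\tau(3\tau^2-1)}{\tau^2-1},\qquad
\beta_\tau=\frac{3\tau^2-1}{(\tau+1)\ln\tau}.\label{eqn:factors}
\end{equation}
We know of no other proof of this theorem.

\paragraph{Our contributions}
We give an elementary deterministic $(5,5)$-approximation for \kmd (Theorem~\ref{theorem:main}). Both factors in \eqref{eqn:factors} always exceed $5$, so this proves Deng's theorem for all $\tau$ at once.

The proof in \cite{deng2022} builds on the iterative rounding of \cite{gupta2021,krishnaswamy2018}. It solves an LP, duplicates facilities, discretizes the metric with a random offset and derandomizes that offset. It then repeatedly solves an auxiliary LP over shrinking balls. Its analysis needs the integrality of polytopes defined by two laminar families, and an induction along chains of evicted clients. None of these steps appears here.

Instead, we find radii $v_j\geq r_j$ and a set $S$ of $k$ facilities that lies within distance $5v_j$ of each client $j$. The number $p_j=\min\{v_j,\max\{c_{jS},r_j\}\}$ is then at least $r_j$ and at least $c_{jS}/5$, so
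\[
(c_{jS}-5r_j)^+\leq5(p_j-r_j).
\]
A double count shows that $\sum_j(p_j-r_j)$ is at most $\opt$, up to a negligible error. The proof invokes no outside result.

\paragraph{Related work}
Our tools are classical. The dual ascent and the binary search on the price are those of Jain and Vazirani~\cite{jain2001}, and they are adapted to discounts in \cite{ganesh2021,guha2009}. Pruning in order of time, the continuity estimate (Lemma~\ref{lemma:continuity}), and supplementing one solution with non-conflicting facilities of the other go back to Charikar and Guha~\cite{charikar1999}. Archer~\etalcite{archer2003} and Ahmadian~\etalcite{ahmadian2017} open exactly $k$ facilities by passing between independent sets of nearby dual solutions, and we take from the latter the use of the coordinatewise minimum of two duals.

The closest earlier algorithm is that of Chakrabarty and Swamy~\cite[Section~9.3]{chakrabarty2019}. It also reaches the factor $5$ from two nearby runs of the ascent, for a cost function shared by all clients. It forms a convex combination of the two solutions, known as a bi-point solution, and then rounds it. What we add is the observation that this stage can be dropped. An exchange with arbitrary choices already gives the client-by-client bound above, and that bound is unaffected by differences between the discounts.

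Much smaller factors are known for $k$-median itself, including $2+\epsilon$~\cite{cohenaddad2025} and, recently, factors below $2$ (see \cite{byrka2026} and the concurrent work discussed there). Those results concern the objective without discounts. Deng~\cite{deng2022} also has separate theorems for matroid and knapsack constraints, which we do not treat.

\subsection{Organization}

Section~\ref{section:k} contains the entire proof. Section~\ref{section:application} records a consequence for universal $k$-median.

\section{$k$-Median with Discounts}\label{section:k}

\subsection{The Dual Ascent}

Let $n=|\calC|\geq1$. We assume $k<|\calF|$, since otherwise we open every facility. The input is rational, so after scaling, all distances and discounts are integers. Define
\[
d_{ij}=\max\{c_{ij},r_j\},\qquad d_{jS}=\min_{i\in S}d_{ij},\qquad\Delta=\max_{i\in\calF,\,j\in\calC}d_{ij}.
\]
Then $d_{jS}-r_j=(c_{jS}-r_j)^+$. Given $v\in\mathbb{R}_{\geq0}^{\calC}$, the \emph{load} of a facility $i$ is
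\[
L_i(v)=\sum_{j\in\calC}(v_j-d_{ij})^+.
\]
Client $j$ \emph{pays} $i$ under $v$ if $v_j>d_{ij}$. Two distinct facilities \emph{conflict} under $v$ if some client pays both.

The \emph{ascent at price $\lambda\geq0$} is the following process. All $v_j$ are $0$ at time $0$ and grow at unit speed. A facility $i$ becomes \emph{tight} at the first time $t_i$ at which its load equals $\lambda$. A client $j$ stops growing as soon as $v_j\geq d_{wj}$ for some tight facility $w$, and we call one such $w$ its \emph{witness}. Every client stops by time $\lambda+\Delta$, because by then it would have made all facilities tight on its own.

Let $v$ be the final vector. We scan the tight facilities in non-decreasing order of $t_i$, and keep each one unless it conflicts under $v$ with a facility kept earlier. The output is $v$ together with the set $A_\lambda$ of kept facilities.

\begin{lemma}\label{lemma:ascent}
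The final vector $v$ of the ascent at price $\lambda$ has the following properties.
\begin{enumerate}
\item[(a)] If $w$ is the witness of $j$, then $v_j\geq t_w$ and $v_j\geq d_{wj}\geq r_j$.
\item[(b)] If $\ell$ pays a tight facility $i$, then $v_\ell\leq t_i$.
\item[(c)] If a tight facility $i$ conflicts with any facility $i'$, then $c_{ii'}\leq2t_i$.
\item[(d)] $L_i(v)\leq\lambda$ for every facility $i$, with equality if $i$ is tight.
\end{enumerate}
\end{lemma}
\begin{proof}
The stopping rule gives (a). It also gives $v_\ell\leq\max\{t_i,d_{i\ell}\}$ for every client $\ell$ and every tight $i$, which implies (b). If $\ell$ pays both $i$ and $i'$, then $c_{ii'}\leq d_{i\ell}+d_{i'\ell}<2v_\ell\leq2t_i$, which is (c). Loads grow continuously from $0$, and by (b) the load of $i$ does not change after time $t_i$. This proves (d).
\end{proof}

\begin{lemma}\label{lemma:continuity}
Let $v$ and $v'$ be the final vectors at prices $\lambda$ and $\lambda'$, and let $\delta=|\lambda-\lambda'|$. Then $\sum_{j\in\calC}|v_j-v'_j|\leq(2^n-1)\delta$.
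\end{lemma}
\begin{proof}
Put $\eta_j=|v_j-v'_j|$, and number the clients $1,\dots,n$ in non-decreasing order of $\min\{v_j,v'_j\}$. Fix $j$. By symmetry, assume $v_j\leq v'_j$, and let $w$ be the witness of $j$ at price $\lambda$. Consider how the terms of $L_w$ change when $v$ is replaced by $v'$.

The term of $j$ rises by $\eta_j$, since $v_j\geq d_{wj}$. The term of a client $\ell<j$ falls by at most $\eta_\ell$. The term of a client $\ell>j$ does not fall: if it is positive under $v$, then $v_\ell\leq t_w\leq v_j\leq v'_\ell$ by Lemma~\ref{lemma:ascent}(a,b) and the numbering. Hence Lemma~\ref{lemma:ascent}(d) gives
\[
\lambda'\geq L_w(v')\geq\lambda+\eta_j-\sum_{\ell<j}\eta_\ell.
\]
Thus $\eta_j\leq\delta+\sum_{\ell<j}\eta_\ell$ for every $j$, and $\eta_j\leq2^{j-1}\delta$ follows by induction.
\end{proof}

\subsection{Binary Search and Exchange}

Algorithm~\ref{algo:exchange} finds two nearby prices, one giving at most $k$ facilities and the other giving more. It then merges the two sets. All choices in lines~\ref{line:replace} and~\ref{line:pad} are arbitrary, and several facilities may have the same replacement.

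\begin{algorithm}[ht]
\caption{{\small\textsc{Exchange}}}\label{algo:exchange}
\DontPrintSemicolon
$\lambda'\leftarrow0$, $\lambda\leftarrow n(\Delta+1)$\;
\While{$k2^n(\lambda-\lambda')\geq1/5$}{
$\mu\leftarrow(\lambda+\lambda')/2$\;
\textbf{if} $|A_\mu|\leq k$ \textbf{then} $\lambda\leftarrow\mu$ \textbf{else} $\lambda'\leftarrow\mu$\;
}
let $v,v'$ be the final vectors at prices $\lambda,\lambda'$, and let $u_j=\min\{v_j,v'_j\}$ for each $j\in\calC$\;
form $S$ from $A_\lambda$ by replacing each facility that conflicts under $u$ with a member of $A_{\lambda'}$ by one such member\label{line:replace}\;
add members of $A_{\lambda'}$ to $S$ until $|S|=k$\label{line:pad}\;
\Return $S$\;
\end{algorithm}

\begin{lemma}\label{lemma:search}
Algorithm~\ref{algo:exchange} returns exactly $k$ facilities in polynomial time.
\end{lemma}
\begin{proof}
At price $0$ all facilities are tight and nobody pays, so $A_0=\calF$. At price $n(\Delta+1)$ no facility is tight before time $\Delta+1$. Every client then pays every facility, so only one facility is kept. Therefore $|A_\lambda|\leq k<|A_{\lambda'}|$ holds initially, and the loop preserves it. Line~\ref{line:replace} leaves at most $k$ facilities, and line~\ref{line:pad} can reach $k$.

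The loop has $O(n+\log(k(\Delta+1)))$ iterations, so all prices have polynomial bit length. An ascent has at most $(n+1)|\calF|$ events, namely the times $d_{ij}$ and $t_i$. Between events, every load is linear in time with slope in $\{0,\dots,n\}$. Hence the next event is easy to compute, and it multiplies the common denominator of the numbers involved by at most $n$.
\end{proof}

\subsection{Analysis}

From now on, $\lambda,\lambda',v,v',u$ and $S$ have their final values in Algorithm~\ref{algo:exchange}.

\begin{lemma}\label{lemma:exchange}
No two facilities of $S$ conflict under $u$, and $c_{jS}\leq5v_j$ for every $j\in\calC$.
\end{lemma}
\begin{proof}
A conflict under $u$ is a conflict under both $v$ and $v'$, so there is none inside $A_\lambda$ or inside $A_{\lambda'}$. A member of $A_\lambda$ that was not replaced has no conflict under $u$ with a member of $A_{\lambda'}$. This proves the first assertion.

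For the second, consider the ascent at price $\lambda$ and let $w$ be the witness of $j$. By the order of the scan, some $a\in A_\lambda$ with $t_a\leq t_w$ equals $w$ or conflicts with it under $v$. By line~\ref{line:replace}, some $s\in S$ equals $a$ or conflicts with it under $u$, and hence under $v$. Lemma~\ref{lemma:ascent}(a,c) now gives
\[
c_{jS}\leq c_{jw}+c_{wa}+c_{as}\leq v_j+2t_w+2t_a\leq5v_j.\qedhere
\]
\end{proof}

\begin{theorem}\label{theorem:main}
Algorithm~\ref{algo:exchange} is a polynomial time bi-criteria $(5,5)$-approximation for \kmd. In particular, it is a bi-criteria $(\alpha_\tau,\beta_\tau)$-approximation for every $\tau>1$, with $\alpha_\tau,\beta_\tau$ as in \eqref{eqn:factors}.
\end{theorem}
\begin{proof}
Let $\delta=\lambda-\lambda'$, so that $k2^n\delta<1/5$. Each $i\in S$ has $L_i(v)=\lambda$ or $L_i(v')=\lambda-\delta$. By Lemma~\ref{lemma:continuity}, passing from $v$ or $v'$ to $u$ lowers a load by at most $(2^n-1)\delta$. Hence $L_i(u)\geq\lambda-2^n\delta$ for all $i\in S$. By Lemmas~\ref{lemma:search} and~\ref{lemma:exchange}, $S$ has $k$ members and each client pays at most one of them under $u$. Therefore
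\begin{equation}
\sum_{j\in\calC}(v_j-d_{jS})^+\geq\sum_{j\in\calC}(u_j-d_{jS})^+=\sum_{i\in S}L_i(u)>k\lambda-\frac15.\label{eqn:ours}
\end{equation}
For an optimal solution $S^\star$, Lemma~\ref{lemma:ascent}(d) gives
\begin{equation}
\sum_{j\in\calC}(v_j-d_{jS^\star})\leq\sum_{i\in S^\star}L_i(v)\leq k\lambda.\label{eqn:optimal}
\end{equation}
Let $p_j=\min\{v_j,d_{jS}\}=v_j-(v_j-d_{jS})^+$. Subtracting \eqref{eqn:ours} from \eqref{eqn:optimal} yields $\sum_jp_j<\sum_jd_{jS^\star}+1/5$. Both $v_j$ and $d_{jS}$ are at least $\max\{r_j,c_{jS}/5\}$, the former by Lemmas~\ref{lemma:ascent}(a) and~\ref{lemma:exchange} and the latter by definition. The same is then true of $p_j$, so
\[
\sum_{j\in\calC}(c_{jS}-5r_j)^+\leq5\sum_{j\in\calC}(p_j-r_j)<5\sum_{j\in\calC}(d_{jS^\star}-r_j)+1=5\,\opt+1.
\]
The left side and $\opt$ are integers, so the left side is at most $5\,\opt$.

It remains to check that $\alpha_\tau\geq\beta_\tau>5$. First, $\alpha_\tau/\beta_\tau=\tau\ln\tau/(\tau-1)\geq1$. Next, the tangent to the logarithm at $2$ gives $\ln\tau\leq\ln2+\tau/2-1<\tau/2-3/10$, and so
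\[
5(\tau+1)\ln\tau<\frac{(\tau+1)(5\tau-3)}{2}=3\tau^2-1-\frac{(\tau-1)^2}{2}<3\tau^2-1.\qedhere
\]
\end{proof}

\begin{remark*}
The ascent uses $d_{ij}=\max\{c_{ij},r_j\}$, so its clock measures distance for every client. This is why Lemma~\ref{lemma:exchange} can route $j$ through other clients without comparing their discounts with $r_j$.
\end{remark*}

\section{Application}\label{section:application}

Theorem~\ref{theorem:main} can be substituted into the reduction of Ganesh~\etalcite{ganesh2021} for universal $k$-median. For $C\subseteq\calC$, let $\mathrm{Opt}(C)=\min_{|T|\leq k}\sum_{j\in C}c_{jT}$. The \emph{regret} of $T\subseteq\calF$ is $\max_{C\subseteq\calC}\{\sum_{j\in C}c_{jT}-\mathrm{Opt}(C)\}$. Let $\mathrm{Mr}$ be the least regret of a set of at most $k$ facilities, attained by $T^\star$. It is shown in \cite[Section~2.2, Eq.~(2)]{ganesh2021} that one can compute in polynomial time numbers $f_j\geq0$ with
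\[
\frac13\mathrm{Opt}(C)\leq\sum_{j\in C}f_j\leq\mathrm{Opt}(C)+\frac{e}{e-1}\mathrm{Mr}\qquad\forall C\subseteq\calC.
\]
Following their argument, set $r_j=3f_j$. The left inequality for $C=\{j:c_{jT^\star}>r_j\}$ shows that this instance of \kmd has $\opt\leq\mathrm{Mr}$. The output $S$ of Algorithm~\ref{algo:exchange} therefore satisfies, for every $C\subseteq\calC$,
\[
\sum_{j\in C}c_{jS}\leq15\sum_{j\in C}f_j+5\,\mathrm{Mr}\leq15\,\mathrm{Opt}(C)+29\,\mathrm{Mr}.
\]
The corresponding coefficients in \cite{ganesh2021} are $27$ and $49$.

\end{document}
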